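# A Spanning Tree Law for the Spectrum of Deep Convolutional Neural Tangent and Gaussian Process Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the eigenvalues of deep convolutional kernels depend on the positions of the interacting pixels, uniformly in the depth and the image size. For a stride-1 network on $D$-dimensional images, consider an eigenfunction that involves $s$ pixels within one effective receptive field. We prove that its eigenvalue is proportional, up to a constant factor per pixel at bounded frequencies, to $\prod_e |e|^{-(D+2)}$. The product runs over the edges of the minimum spanning tree of these pixels. The same law holds for Gaussian process and neural tangent kernels, for ReLU and for smooth activations at the edge of chaos, and in the limit of infinite depth. We deduce sample complexities and characterize the functions that a deep ReLU convolutional tangent kernel learns from polynomially many samples.

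## 1 Introduction

A convolutional neural network (CNN) with small filters relates distant pixels only through depth. To understand its inductive bias, we need to know how the cost of learning an interaction depends on where the interacting pixels lie, when the image is large and the network is deep. For very wide networks this is a question about the eigenvalues of the convolutional Gaussian process kernel (CGPK) and the convolutional neural tangent kernel (CNTK) [2, 3].

Geifman, Galun, Jacobs and Basri [1] showed that the eigenfunctions of these kernels are products of spherical harmonics, and that the eigenvalues decay polynomially with frequency. They also argued for a bias toward nearby pixels by counting paths in the network. Path counts suggest that this bias decays exponentially with distance and, under cyclic convolution, fades at large depth. The constants in their bounds depend on the depth, however, and are too large to compare one arrangement of pixels with another. Later spectral results [4, 5, 6] also hold the depth fixed.

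In this paper we obtain bounds whose constants depend on neither the depth nor the image size. Let $L$ be the depth and $d$ the number of pixels. For a set $S$ of pixels, let $W(S)$ be the product of $|e|^{-(D+2)}$ over the edges of its minimum spanning tree. We prove the following.

1. An eigenfunction of bounded frequency per pixel, supported on a set $S$ of diameter at most $\sqrt L$, has ReLU CNTK eigenvalue $e^{O(|S|)}W(S)/d$. The locality bias is therefore a power law. Gaussian decay takes over only beyond distance $\sqrt L$.
2. The exponent $D+2$ is the same for both kernels and for a broad class of critically initialized activations. As $L\to\infty$, the normalized spectra of the CGPK and the CNTK converge to a common limit that obeys the same law.
3. Learning such an eigenfunction by CNTK regression takes $e^{O(|S|)}Ld/W(S)$ samples. This is necessary as well as sufficient, up to stretched-exponential sample sizes.
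4. At polynomial depth large enough to cover the image, a function is learnable from polynomially many samples exactly when its spectrum concentrates on patterns with an $O(\log d)$-bit spanning tree description.

## 2 Preliminaries and notations

Pixels are the points of the torus $\Omega=(\mathbb Z/w\mathbb Z)^D$, with Euclidean distance $|\cdot|$. We assume $d=w^D\ge 9$. An input $\mathbf x$ assigns a vector $\mathbf x^{(i)}\in\mathbb S^{\zeta-1}$ to each pixel, where $\zeta\ge2$. Inputs are uniformly distributed on this multisphere. We write $m=\zeta-1$ and $t_i=\langle \mathbf x^{(i)},\mathbf z^{(i)}\rangle$.

The positive constants $c,C$ may change from line to line. They depend only on $D$, $\zeta$, the filter size and the activation. The symbol $\asymp$ means equality up to such constants.

### 2.1 The network model

We use the architecture of [1], in $D$ dimensions. A $1\times1$ convolution is followed by $L$ cyclic, stride-1 convolutions with filters of side $q\ge2$. An activation follows each layer. There are three heads:

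- the *equivariant* head reads out one location;
- the *trace* head is fully connected;
- the *GAP* head applies global average pooling.

We label each unit by the center of its receptive field. For even $q$, alternate layers then live on $\Omega+(\frac12,\dots,\frac12)$, and sums over locations run over the appropriate lattice. Let $P$ denote averaging over the offsets $\{-\frac{q-1}2,\dots,\frac{q-1}2\}^D$.

### 2.2 Derivation of CGPK and CNTK

The activation enters through its correlation map $\kappa(t)=\sum_j a_jt^j$, where $a_j\ge0$. We assume throughout that

$$a_1>0,\qquad \kappa(1)=\kappa'(1)=1,\qquad \kappa''(1-u)\asymp u^{\beta-1}\quad(0<u\le \tfrac12) \tag{1}$$

for some $\beta\in(0,1]$, and we put $b=1/\beta$. For ReLU, $\kappa(t)=\big((\pi-\arccos t)t+\sqrt{1-t^2}\big)/\pi$ and $\beta=\frac12$. Leaky ReLU also has $\beta=\frac12$. Smooth activations such as tanh with biases, at the edge of chaos, have $\beta=1$.

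The kernels follow the standard recursion [3]. Start from $\Sigma_0(i)=\kappa(t_i)$ and $\Theta_0(i)=\kappa(t_i)+t_i\kappa'(t_i)$, and set

$$\Sigma_{l+1}=\kappa(P\Sigma_l),\qquad \Theta_{l+1}=\Sigma_{l+1}+\kappa'(P\Sigma_l)\,P\Theta_l. \tag{2}$$

The formulas in [1] rescale $\Theta$ by $\frac12$ in each layer. Since depth-dependent factors matter here, we use the unscaled tangent kernel of the network.

The equivariant CGPK and CNTK at location $y$ are $\Sigma_L(y)$ and $\Theta_L(y)$. The trace kernels are their averages over $y$. For each such kernel $\mathcal K$, the products of spherical harmonics with frequencies $\mathbf k\in\mathbb N^\Omega$ are eigenfunctions [1], with eigenvalue

$$\lambda_{\mathbf k}=\mathbb E\Big[\mathcal K(\mathbf t)\prod_iQ_{k_i}(t_i)\Big]. \tag{3}$$

Here $Q_k$ is the Gegenbauer polynomial with $Q_k(1)=1$, and the $t_i$ are independent copies of a coordinate $t$ of a uniform point on $\mathbb S^{\zeta-1}$. The GAP kernel is the restriction of the trace kernel to shift-invariant functions, so it has the same eigenvalues [1].

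## 3 The spectrum of deep CGPKs and CNTKs

We first express the kernels through a branching random walk (Sec. 3.1). We then state the spanning tree law (Sec. 3.2) and apply it to infinite depth (Sec. 3.3) and to learning curves (Sec. 3.4). All proofs are in the appendix.

### 3.1 Kernels as branching random walks

A *site* is a pair $(l,y)$ of a height and a location. Start with one particle at $(L,y)$. Each particle at height $l\ge1$ independently has $j$ children with probability $a_j$. The children lie at height $l-1$, and each is displaced by an independent uniform filter offset.

Let $Z_i$ be the number of height-0 particles at pixel $i$, and let $M$ be the total number of particles. By (1), the mean number of children is one, so $\mathbb EM=L+1$.

Define $I_k(z)=\mathbb E[\kappa(t)^zQ_k(t)]$ and, for $z\ge1$, $\tilde I_k(z)=\mathbb E[t\kappa'(t)\kappa(t)^{z-1}Q_k(t)]$.

**Lemma 3.1.** *The eigenvalues of the equivariant CGPK and CNTK are, respectively,*

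$$\mathbb E\prod_iI_{k_i}(Z_i)\qquad\text{and}\qquad \mathbb E\Big[M\prod_iI_{k_i}(Z_i)+\sum_{i:Z_i\ge1}Z_i\tilde I_{k_i}(Z_i)\prod_{j\ne i}I_{k_j}(Z_j)\Big].$$

### 3.2 Positional bias of eigenvalues

For a nonempty $S\subseteq\Omega$, fix a minimum spanning tree $\mathrm{MST}(S)$ and put

$$W(S)=\prod_{e\in \mathrm{MST}(S)}|e|^{-(D+2)} .$$

Let $A_L=1$ for the CNTK and $A_L=L^{-b-1}$ for the CGPK. Let $V_l=\min(l,w^2)^{D/2}$, the volume of the effective receptive field at depth $l$. Finally, let $\mu_k=I_k(2)$, which depends only on $k$, $\zeta$ and $\kappa$. These numbers satisfy $\mu_1>0$, and for ReLU $\mu_k\ge ck^{-(\zeta+2)}$ (Lemma A.4).

**Theorem 3.2 (Spanning tree law).** *There is a constant $L_0$ for which the following holds for both kernels and all $L\ge L_0$. Let $\mathbf k\neq\mathbf 0$ have support $S$, and let $s=|S|$.*

1. *If $\operatorname{diam}S\le\sqrt L$, the trace and GAP eigenvalues satisfy*
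$$c^s\prod_{i\in S}\mu_{k_i}\;\le\;\frac{d\,\lambda_{\mathbf k}}{A_L\,W(S)}\;\le\;C^s\prod_{i\in S}k_i^{-(\zeta-1)/2}.$$
2. *If also $\operatorname{dist}(y,S)\le\sqrt L$, the equivariant eigenvalues at $y$ satisfy the same bounds with $V_L$ in place of $d$.*
3. *For every $S$ and every head, $\lambda_{\mathbf k}\le CLA_L\exp\big(-c(\operatorname{diam}S)^2/L\big)$.*

For two pixels at distance $r\le\sqrt L$, the eigenvalue is of order $r^{-(D+2)}A_L/d$. For a lattice-connected set of any shape, $W(S)=1$. When two compact groups of pixels are far apart, the long distance is paid for only once. The spectrum thus reflects the hierarchical clustering of the support at every scale, although the network has no strides or intermediate pooling. When $L\ge Dw^2$, part 1 covers every nonconstant eigenfunction.

The exponent has a simple origin. Two lines of descent separate at height $l$ with weight of order $l^{-2}$, whatever the value of $\beta$. They then land at a given offset of length $r$ with probability about $l^{-D/2}e^{-cr^2/l}$. Summing over $l$ gives $r^{-(D+2)}$.

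The main difficulty is the upper bound with only a constant loss per pixel. There are superexponentially many genealogies, and for ReLU the offspring law has infinite variance. We avoid summing over genealogies. Instead, we surround each cluster of $S$ by a shell and view the integration over inputs in (3) as a random field of traps. A supermartingale then shows that the costs of crossing the shells multiply.

To combine position and frequency, define $\ell(\mathbf 0)=0$ and

$$\ell(\mathbf k)=\sum_{i\in S}\log(2k_i)+\sum_{e\in\mathrm{MST}(S)}\log|e| .$$

Up to a constant factor, this is the number of bits needed to describe $\mathbf k$, modulo translation, by traversing the tree and recording each offset and each frequency.

**Corollary 3.3.** *For ReLU, under the conditions of Theorem 3.2(1),*
$$e^{-C\ell(\mathbf k)}\le d\,\lambda_{\mathbf k}/A_L\le Ce^{-c\,\ell(\mathbf k)}.$$

### 3.3 The infinite-depth limit

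Let $\mathbf e_x$ be the vector with a single 1 at pixel $x$.

**Theorem 3.4.** *Fix the image size and $\mathbf k\ne\mathbf 0$. As $L\to\infty$, the ratios $\lambda_{\mathbf k}/\lambda_{\mathbf e_0}$ of the trace CGPK and of the trace CNTK converge to the same limit $\Lambda_{\mathbf k}$. Moreover,*
$$c^s\prod_{i\in S}\mu_{k_i}\le \Lambda_{\mathbf k}/W(S)\le C^s\prod_{i\in S}k_i^{-(\zeta-1)/2}.$$

The locality bias therefore keeps its full strength at depths where the path counts have become uniform.

### 3.4 Learning curves

Let $\mathcal K$ be the trace CNTK. Let $f=\sum_{\mathbf k}f_{\mathbf k}$ be the eigenspace decomposition of a target with $\|f\|_2=1$. We observe $N$ independent inputs, with Gram matrix $G$ and labels $\mathbf y=(f(\mathbf x_j))_j$.

A *spectral estimator* is $\hat f=\sum_j(\varphi(G)\mathbf y)_j\mathcal K(\mathbf x_j,\cdot)$, where $0\le\varphi(\sigma)\le1/\sigma$. This includes ridge regression, interpolation, and gradient flow started from zero and stopped at any time.

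**Theorem 3.5.** *Let $L\ge L_0$.*

1. *Ridge regression with $\varphi(\sigma)=1/(\sigma+L+2)$ satisfies*
$$\mathbb E\|\hat f-f\|_2^2\le4\sum_{\mathbf k}\frac{L+2}{L+2+N\lambda_{\mathbf k}}\,\|f_{\mathbf k}\|_2^2 .$$
2. *Suppose $N\le c\exp(c\min(L,w)^{1/8})$. With probability at least $0.9$, every spectral estimator satisfies, for all $\eta>0$,*
$$\|\hat f-f\|_2\ge\Big(\sum_{\lambda_{\mathbf k}<\eta}\|f_{\mathbf k}\|_2^2\Big)^{1/2}-C\sqrt{\eta N/L}.$$

In this range of $N$, learning an eigenfunction takes $\asymp L/\lambda_{\mathbf k}$ samples. For ReLU, bounded frequencies and $\operatorname{diam}S\le\sqrt L$, this equals $e^{O(s)}Ld\prod_e|e|^{D+2}$.

Call a sequence of unit-norm targets $f^{(d)}$ *learnable* if the following holds for every $\varepsilon>0$. For all large $d$, some spectral estimator with polynomially many samples has error at most $\varepsilon$ with probability at least $\frac12$. The polynomial may depend on $\varepsilon$.

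**Corollary 3.6.** *Take ReLU and $Dw^2\le L\le d^{O(1)}$. Then $f^{(d)}$ is learnable if and only if for every $\varepsilon>0$ there is an $A$ such that, for all large $d$,*
$$\sum_{\ell(\mathbf k)>A\log d}\|f^{(d)}_{\mathbf k}\|_2^2\le\varepsilon .$$

One network thus learns interactions of $O(1)$ arbitrary pixels, interactions of $O(\log d)$ connected pixels, and the multiscale patterns between these extremes. In contrast, a fully connected kernel has $\lambda_{\mathbf k}\le\mathcal K(\mathbf x,\mathbf x)/\binom ds$, by permutation symmetry.

## 4 Related Work

The closest work is [1], whose model and eigenfunctions we use. Barzilai et al. [4] extended its bounds to residual networks. Cagnetta et al. [5] derived high-frequency asymptotics and learning rates for a fixed network with non-overlapping patches. Shallow convolutional kernels were studied in [7, 8, 9].

Xiao [6] obtained sharp learning thresholds for networks of fixed depth whose non-overlapping filters grow as powers of the input dimension. His spatial index also involves a spanning tree, taken in the computation graph. Our filters have fixed size and overlap, the depth and the order of interaction are unbounded, and the tree lies in the image.

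Large-depth limits were analyzed in [10, 11]. To leading order the tangent kernel degenerates, and [10] finds that CNNs without pooling then behave almost like fully connected networks. Theorem 3.4 shows that the nonconstant spectrum still distinguishes the two. The $\sqrt L$ scale of the effective receptive field is due to [14].

Several of our tools have known antecedents. Branching representations of compositional kernels appear in [12, 13]. Bounding a multi-point event through disjoint annuli is familiar from critical percolation, for example [15]. Stopped branching processes and Keller–Osserman barriers are standard in the theory of superprocesses [16]. Theorem 3.5(1) is a standard ridge bound (see [17]), which we include for completeness. Theorem 3.5(2) uses the idea that the high-degree part of a kernel acts as a ridge [18].

## 5 Conclusion

The positional bias of a deep stride-1 convolutional kernel is governed by the minimum spanning tree of the interacting pixels, with exponent $D+2$. This law determines which functions the tangent kernel learns efficiently, and it persists at infinite depth.

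Several questions remain open. Our upper and lower bounds have different powers of the frequencies $k_i$. Beyond the effective receptive field we give only an upper bound. We do not treat strides, intermediate pooling or non-uniform inputs.

# Appendix

Throughout, $\alpha=D+2$, and $q'=q\sqrt D$ bounds the length of a filter offset.

## A Kernels as branching random walks

### A.1 Proof of Lemma 3.1

For a root at $(l,y)$, let $F_l(y)=\mathbb E[\xi^Z]$ and $\hat F_l(y)=\mathbb E[M\xi^Z]$, where $\xi^Z=\prod_i\xi_i^{Z_i}$. Conditioning on the children of the root gives

$$F_0=\hat F_0=\xi,\qquad F_{l+1}=\kappa(PF_l),\qquad \hat F_{l+1}=F_{l+1}+\kappa'(PF_l)P\hat F_l. \tag{A.1}$$

Substitute $\xi_i=\kappa(t_i)$. Then $\Sigma_l=F_l$, and the chain rule gives

$$\Theta_l=\hat F_l+\sum_it_i\kappa'(t_i)\,\partial F_l/\partial\xi_i. \tag{A.2}$$

Now apply (3). ∎

### A.2 Random walk and survival estimates

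Let $Y$ be the random walk whose steps are uniform filter offsets, and let $p_l$ be its $l$-step distribution on the torus. For $l\ge1$,

$$p_l(y)\le CV_l^{-1}e^{-c|y|^2/l},\qquad \mathbb P\Big(\max_{j\le l}|Y_j-Y_0|\ge\rho\Big)\le Ce^{-c\rho^2/l}. \tag{A.3}$$

For each fixed $A$ there are $c_A>0$ and $l_A$ such that

$$p_l(y)\ge c_AV_l^{-1}\qquad\text{if } |y|\le A\sqrt l\text{ and } l\ge l_A. \tag{A.4}$$

On $\mathbb Z^D$ these are standard consequences of the local central limit theorem [19, Ch. 2] and Hoeffding's maximal inequality. The torus versions follow by summing over periods.

Put $g(u)=1-\kappa(1-u)$. This function is increasing and concave, with $g(0)=0$ and $a_1\le g'\le1$. By (1), on $(0,1]$,

$$1-g'(u)\asymp u^\beta,\qquad u-g(u)\asymp u^{1+\beta},\qquad |g''(u)|\le Cu^{\beta-1}. \tag{A.5}$$

Strict convexity of $\kappa$ also gives $a_0>0$. For a root at height $l$, define

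$$\bar u_l=\mathbb P(Z\ne0)=g^{\circ l}(1),\qquad \pi_l=\prod_{h<l}g'(\bar u_h),\qquad \theta_l=\mathbb E[M;Z=0].$$

**Lemma A.1.** *We have $\bar u_l\asymp(l+1)^{-b}$ and $\pi_l\asymp\bar u_l-\bar u_{l+1}\asymp(l+1)^{-b-1}$. Also $cl\le\theta_l\le(1-c)(l+1)$.*

*Proof.* By (A.5), $\bar u_{l+1}^{-\beta}-\bar u_l^{-\beta}\asymp1$. This gives the orders of $\bar u_l$ and of $\Delta_l=\bar u_l-\bar u_{l+1}$. Concavity gives $g'(\bar u_l)\le\Delta_{l+1}/\Delta_l\le g'(\bar u_{l+1})$, so $\pi_l\le\Delta_l/\Delta_0\le\pi_l/a_1$.

By (A.1), $\theta_0=0$ and $\theta_{l+1}=1-\bar u_{l+1}+g'(\bar u_l)\theta_l$. Hence $\theta_l\ge a_0\sum_{h=1}^l\pi_l/\pi_h\ge cl$. Also $\theta_{l+1}\le1+(1-\frac c{l+1})\theta_l$, which gives $\theta_l\le(l+1)/(1+c)$ by induction. ∎

Consider an event defined for each particle in terms of its subtree. We call it *inherited* at a site if it holds for a particle there exactly when it holds for at least one of its children. Given two such events $\mathcal U\subseteq\mathcal U'$, define the following functions of the site of the root:

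$$u=\mathbb P(\mathcal U),\quad v=\mathbb P(\mathcal U'\setminus\mathcal U),\quad \hat u=\mathbb E[M;\mathcal U],\quad \hat v=\mathbb E[M;\mathcal U'\setminus\mathcal U].$$

**Lemma A.2.** *Suppose both events are inherited at $(l+1,y)$, and put $\gamma=g'(Pu_l(y))$. Then, at $y$,*

$$u_{l+1}=g(Pu_l)\ge\gamma Pu_l,\qquad v_{l+1}\le\gamma Pv_l, \tag{A.6}$$

$$\hat u_{l+1}=u_{l+1}+\gamma P\hat u_l+(1-\gamma)(l+1), \tag{A.7}$$

$$\hat v_{l+1}\le\gamma P\hat v_l+(1-\gamma)\,C(l+1)\frac{Pv_l}{Pu_l}\qquad\text{if }Pu_l>0. \tag{A.8}$$

*Proof.* Conditioning on the children gives $u_{l+1}=g(Pu_l)$, and likewise for $u+v$. Concavity then gives (A.6). The same conditioning gives $\mathbb E[M;\mathcal U^c]=1-u_{l+1}+\gamma(l+1-P\hat u_l)$, which is (A.7).

Subtract (A.7) for $\mathcal U$ from (A.7) for $\mathcal U'$. Since $|g''|$ is decreasing,
$$\hat v_{l+1}\le v_{l+1}+\gamma P\hat v_l+(l+1)|g''(Pu_l)|\,Pv_l .$$
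Now use $v_{l+1}\le Pv_l$ and $1+|g''(a)|\le C(1-g'(a))/a$. ∎

**Lemma A.3.** *For a root at height $l\ge1$, let $\mathcal D_\rho$ be the event that some descendant lies at distance at least $\rho>0$ from it. Then*
$$\mathbb P(\mathcal D_\rho)\le C\rho^{-2b}e^{-c\rho^2/l},\qquad \mathbb E[M;\mathcal D_\rho]\le Cl\,e^{-c\rho^2/l}.$$

*Proof.* We may assume $\rho\ge8q'$. Lift the walk from the torus and consider one coordinate. The probability $\varphi_j(z)$ of reaching $(-\infty,0]$ from $z>0$ within $j$ generations satisfies $\varphi_{j+1}=g(P\varphi_j)$.

Let $\Psi(z)=1$ for $z\le B$ and $\Psi(z)=(B/z)^{2b}$ for $z>B$, where $B\ge2q$. The steps are bounded and symmetric, so $P\Psi\le(1+C/z^2)\Psi$ for $z>B$. By (A.5),
$$g(P\Psi)\le(1-cB^2/z^2+C/z^2)\Psi\le\Psi$$
when $B$ is a large constant. By induction $\varphi_j\le\Psi$. A union bound over coordinates and signs gives $\mathbb P(\mathcal D_\rho)\le C\rho^{-2b}$.

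Next, count the particles that are the first in their line to reach distance $\rho/2$. Since the offspring mean is one, their expected number is at most $Ce^{-c\rho^2/l}$ by (A.3). On $\mathcal D_\rho$, one of them has a descendant a further $\rho/4$ away. This proves the first bound.

For the second bound we may assume $\rho^2\ge l$. Let $\mathcal U$ be the event of visiting a location at distance at least $\rho$ from the original root. At sites within $\rho/2$ of that root, (A.5), (A.7) and the first bound give
$$\hat u_{h+1}\le P\hat u_h+Cl\rho^{-2}e^{-c\rho^2/l}.$$
Iterate along $Y$ until it reaches height 0 inside this ball, where $\hat u=0$, or leaves the ball, where $\hat u\le l+1$. Then apply (A.3). ∎

### A.3 Single-pixel estimates

Let $\omega=(1-a_0)(1-|t|)^2$ and $\phi(z)=\mathbb E(1-\omega)^z$.

**Lemma A.4.** *The numbers $I_k(z)$ and $\tilde I_k(z)$ lie in $[0,1]$, and $I_k(0)=\mathbf 1_{k=0}$. There is a constant $\vartheta<1$ such that, for $z\ge1$,*
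$$I_k(z)\le\vartheta\phi(z),\qquad I_k(z),\ \tilde I_k(z)\le C\min\big((1+k)^{-m/2},(1+z)^{-m/4}\big)\,\phi(z).$$
*Moreover $\mu_1>0$, and for ReLU $\mu_k\ge ck^{-(\zeta+2)}$.*

*Proof.* Let $\tau_k(n)=\mathbb E[t^nQ_k(t)]$. By Rodrigues' formula it vanishes unless $n=k+2j$ with $j\ge0$. In that case
$$\tau_k(n)=\frac{n!\,\Gamma(\zeta/2)}{2^nj!\,\Gamma(k+j+\zeta/2)},\qquad \frac{\tau_{k+2}(n)}{\tau_k(n)}=\frac{n-k}{n+k+\zeta}.$$
The $\tau_k(n)$ are the eigenvalues of $t^n$. They have multiplicities $\asymp(1+k)^{m-1}$ and total trace 1, and they decrease along each parity class. Hence $\tau_k(n)\le C(1+k)^{-m}$. The same bound holds for $I_k$ and $\tilde I_k$, which are convex combinations of the $\tau_k(n)$.

Convexity gives $|\kappa(t)|\le1-(1-a_0)(1-|t|)$, which is less than $1-\omega$ almost surely. Since $\mathbb P(1-|t|\le\varepsilon)\asymp\varepsilon^{m/2}$,
$$\mathbb E|\kappa(t)|^z\le C(1+z)^{-m/2},\qquad \phi(z)\asymp(1+z)^{-m/4}.$$
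The ratio $\mathbb E|\kappa(t)|^z/\phi(z)$ is less than 1 for every $z\ge1$ and tends to 0, which gives $\vartheta$. Both $I_k(z)$ and $\tilde I_k(z)$ are at most $C\min((1+k)^{-m},(1+z)^{-m/2})$, and the second inequality follows.

The coefficient of $t$ in $\kappa^2$ is $2a_0a_1$, so $\mu_1>0$. For ReLU, $\kappa''=1/(\pi\sqrt{1-t^2})$, so $a_n\asymp n^{-5/2}$ for even $n\ge2$. Since $a_0,a_1>0$, the $n$-th coefficient of $\kappa^2$ is at least $cn^{-5/2}$ for all $n\ge1$. For $4k^2\le n\le8k^2$ with $n-k$ even, the ratio formula and Stirling's formula give $\tau_k(n)\ge ck^{-m}$. Summing over these $n$ gives $\mu_k\ge ck^{-m-3}$. ∎

## B Positional bias of eigenvalues

Theorem 3.2 follows from the next two propositions. In both, $L\ge L_0$, the set $S$ is nonempty with $\operatorname{diam}S\le\sqrt L$, and the root is at $(L,y)$.

**Proposition B.1.** *Let $\Phi=\mathbf 1\{Z_i\ge1\text{ for all }i\in S\}\prod_{j\in\Omega}\phi(Z_j)$. Then*
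$$L^{b+1}\mathbb E\Phi+\mathbb E[M\Phi]\le C^sW(S)\,V_L^{-1}e^{-c\operatorname{dist}(y,S)^2/L}.$$

**Proposition B.2.** *If $\operatorname{dist}(y,S)\le\sqrt L$, then both $L^{b+1}\mathbb P(Z=2\cdot\mathbf 1_S)$ and $\mathbb E[M;Z=2\cdot\mathbf 1_S]$ are at least $c^sW(S)V_L^{-1}$.*

### B.1 Geometry of the spanning tree

For $\rho\ge1$, delete the edges of $\mathrm{MST}(S)$ that are longer than $\rho$. The resulting components are the *clusters at threshold $\rho$*. Any two clusters, at any thresholds, are nested or disjoint, so there are at most $2s$ in all.

For a cluster $T$, let $\operatorname{len}T$ be the maximum of 1 and its total edge length. Let $\operatorname{gap}T=\operatorname{dist}(T,S\setminus T)$. For $T=S$ we set $\operatorname{gap}S=R_0$, where $R_0\ge\max(1,\operatorname{diam}S)$ is a parameter.

**Lemma B.3.**

1. *$\prod_T\min(1,\operatorname{len}T/\operatorname{gap}T)^\alpha\le C^sR_0^{-\alpha}W(S)$.*
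2. *If $S_a\subseteq S$ is nonempty and $2^a$-separated for each $a\ge0$, then $\sum_a(|S_a|-1)\le\sum_e\log_2|e|+5s$.*

*Proof.* At a threshold $\rho\in[1,R_0)$ there are $1+\#\{e:|e|>\rho\}$ clusters. Each has gap greater than $\rho$, by minimality of the tree. At most $\sum_{|e|\le\rho}|e|/\rho$ of them have length greater than $\rho$. Therefore
$$\#\{T:\operatorname{len}T\le\rho<\operatorname{gap}T\}\ge1+\#\{e:|e|>\rho\}-\sum_{|e|\le\rho}|e|/\rho .$$
Integrating against $d\rho/\rho$ over $[1,R_0)$ gives
$$\sum_T\log_+\frac{\operatorname{gap}T}{\operatorname{len}T}\ge\log R_0+\sum_e\log|e|-s,$$
which is part 1.

A cluster has a closed tour of twice its total edge length. Hence
$$|S_a|-1\le\#\{e:|e|>2^a\}+2\sum_{|e|\le2^a}2^{-a}|e|.$$
Summing over $a$ gives part 2. ∎

### B.2 Crossing one shell

Let $(\omega_j)_{j\in\Omega}$ be independent copies of $\omega$. Given this field, each height-0 particle at $j$ is independently *trapped* with probability $\omega_j$. Let $\mathcal E$ be the event that every pixel of $S$ is occupied and no particle is trapped. Then
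$$\mathbb E\Phi=\mathbb P(\mathcal E),\qquad \mathbb E[M\Phi]=\mathbb E[M;\mathcal E].$$
In Sections B.2 and B.3 the field is fixed.

Define the cylinder $\mathcal C(x,r)=\{(l,y):l\le r^2,\ |y-x|\le r\}$. Let $K\ge\max(8,\sqrt D)$ and then $r_0$ be large constants. For a pixel $x$ and radii with $r\ge r_0$ and $8Kr\le R\le w$, define the *shell*
$$\mathcal A=\{(l,y):l\le R^2,\ |y-x|\le KR\}\setminus\mathcal C(x,r).$$
Its *gate* is $\mathcal C(x,R)\setminus\mathcal C(x,R/2)$.

The *excursion* of a particle is its subtree, with every particle outside $\mathcal A$ frozen. A frozen particle is not tested for trapping, and its descendants are not part of the excursion. There are two decisive outcomes:

- the excursion *fails* if one of its unfrozen particles is trapped;
- it *succeeds* if it does not fail and has a frozen particle in $\mathcal C(x,r)$.

Let $u$ and $v$ be the probabilities of failure and success. Let $\hat u$ and $\hat v$ be the corresponding expectations of $M$, which still counts the entire subtree. Lemma A.2 applies at all sites of $\mathcal A$ of positive height.

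Call the field *$r$-regular at $x$* if $P^l\omega(y)\ge\frac12\mathbb E\omega$ whenever $\sqrt r\le l\le w^2$ and $|y-x|\le l^3$.

**Lemma B.4.** *Suppose the field is $r$-regular at $x$, and put $\epsilon=(r/R)^\alpha$. Then $v\le C\epsilon u$ and $\hat v\le C\epsilon\hat u$ at every site of the gate.*

*Proof.* Take $x=0$ and write $\mathcal C(r)=\mathcal C(0,r)$. All heights below are at most $R^2$. Define
$$\chi_l=r^\alpha p_{l+2\lceil r^2\rceil},\qquad\text{so that}\qquad P\chi_l=\chi_{l+1}.$$
By (A.4), $\chi\ge cr^2$ on $\mathcal C(2Kr)$. By (A.3), for each fixed $j\ge0$,

$$\chi_l(y)\le C_j\,\epsilon R^2\Big(\frac{l+r^2}{R^2}\Big)^j\qquad\text{outside }\mathcal C(R/2). \tag{B.1}$$

Call a site *relevant* if $|y|\le r+q'(l+2)$. If $v>0$ at a site, then that site and all possible sites of its children are relevant. For large $r_0$, a relevant site outside $\mathcal C(Kr)$ has $l\ge\sqrt r$ and $|y|\le l^3$.

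**Step 1: a lower bound on failure.** We claim that

$$u_l(y)\ge c\bar u_l\quad\text{and}\quad\hat u_l(y)\ge c(l+1) \tag{B.2}$$

at sites outside $\mathcal C(Kr)$ with $l\ge\sqrt r$ and $|y|\le\min(KR/2,l^3)$.

Run $Y$ downward from such a site. Along this walk $\chi$ is a martingale. It starts below $Cr^2K^{-D}$ and exceeds $cr^2$ on $\mathcal C(r)$, with constants independent of $K$. So the walk hits $\mathcal C(r)$ with probability at most $CK^{-D}$. By (A.3), it leaves $\{|y|\le KR\}$ with probability at most $CK^{-2}$. Fix $K$ so that these two probabilities sum to at most $\frac14\mathbb E\omega$. By regularity, the walk stays in $\mathcal A$ and ends trapped with probability at least $\frac14\mathbb E\omega$.

Now condition on the genealogy, without the positions. If it reaches height 0, choose one particle there. Its ancestral line is a copy of $Y$. Hence $u\ge c\,\mathbb P(Z\ne0)$ and $\hat u\ge c\,\mathbb E[M;Z\neq0]$. Lemma A.1 gives (B.2).

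**Step 2: a sharper bound.** Take a relevant site with $|y|\le2R$ and $l\ge4K^2r^2$. Put $h=\lceil Kr\sqrt l\rceil$, so that $K^2r^2<h\le l$.

With probability at least $1-Cl/R^2$, the walk stays in $\{|y|\le KR/2\}$ down to height $h$. It then stays in $\mathcal A$ and ends within distance $h^3$ of the origin. At its endpoint, (B.2) gives $u_h\ge c\bar u_h\ge\bar u_{Ch}$.

Concavity gives $g(Pu)\ge Pg(u)$. Applying this repeatedly and using Lemma A.1, we get
$$u_l(y)\ge(1-Cl/R^2)_+\,\bar u_{l+Ch}\ge(1-C\delta_l)\,\bar u_l,\qquad \delta_l=\frac r{\sqrt l}+\frac l{R^2}.$$

Set $\gamma_l=1$ for $l<4K^2r^2$, and $\gamma_l=\min(1,g'(\bar u_l)+C\delta_l/l)$ otherwise. For a suitable constant, (A.5) gives

$$g'(Pu_l(y))\le\gamma_l\qquad\text{whenever }|y|\le R\text{ and }v_{l+1}(y)>0. \tag{B.3}$$

For small $\delta_l$ this follows from the bound on $g''$. For the remaining $\delta_l$ it follows from $1\le g'(\bar u_l)+C/l$.

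Since $\sum_{r^2\le l\le R^2}\delta_l/l\le C$, Lemma A.1 gives
$$\Pi_l:=\prod_{j<l}\gamma_j\asymp(1+l/r^2)^{-b-1},\qquad 1-\gamma_l\le\frac C{l+r^2}.$$

**Step 3: an upper bound on success.** Let $\psi_l=C_1r^{-2b-2}\Pi_l\chi_l$, so that $\psi_{l+1}=\gamma_lP\psi_l$. We show by induction on $l$ that, outside $\mathcal C(2r)$,

$$v_l\le\psi_l+C_2\,\epsilon R^{-2b-2}\,l. \tag{B.4}$$

On $\mathcal C(3r)\setminus\mathcal C(2r)$, success requires a displacement of $r$ or survival for $3r^2$ generations. By Lemmas A.1 and A.3, $v\le Cr^{-2b}\le\psi$ there, once $C_1$ is large.

Outside $\mathcal C(3r)$ we need only consider sites with $v>0$. These have the form $(l+1,y)\in\mathcal A$, and their children lie outside $\mathcal C(2r)$. If $|y|\le R$, the induction step follows from (A.6) and (B.3). If $|y|>R$, it follows from $v_{l+1}\le Pv_l$, because (B.1) with $j=b+2$ gives
$$P\psi_l-\psi_{l+1}\le C(l+r^2)^{-b-2}\chi_{l+1}\le C_2\,\epsilon R^{-2b-2}.$$

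**Step 4: the first inequality.** By (B.4) and (B.1), $v\le C\epsilon R^{-2b}$ outside $\mathcal C(R/2)$. With (B.2), this proves

$$v\le C\epsilon u\qquad\text{outside }\mathcal C(R/2) \tag{B.5}$$

at sites with $|y|\le KR/2$. By (A.6), the inequality passes from children to parents with the same constant. Induction on $l$ therefore extends it to $|y|>KR/2$.

**Step 5: the second inequality.** At every site $(l+1,y)\in\mathcal A\setminus\mathcal C(2Kr)$ with $v>0$, we have $Pu_l>0$ and
$$(l+1)\frac{Pv_l}{Pu_l}\le C\big(\chi_{l+1}+\epsilon(l+1)\big).$$
For $|y|\le R$ this follows from (B.2) and (B.4). For $|y|>R$ it follows from (B.5).

On $\mathcal C(2Kr)$ we have $\hat v_l\le l+1\le C\chi_l$. The right side of (A.8) is a convex combination, and $P\chi_l=\chi_{l+1}$. Induction on $l$ thus gives $\hat v_l\le C(\chi_l+\epsilon(l+1))$ everywhere.

At a gate site with $l\ge r^2$, (B.1) with $j=1$ now gives $\hat v\le C\epsilon(l+1)$. At a gate site with $l<r^2$, success requires a displacement of $R/4$, so Lemma A.3 gives $\hat v\le Cle^{-cR^2/r^2}\le C\epsilon l$. In both cases (B.2) yields $\hat v\le C\epsilon\hat u$. ∎

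### B.3 Crossing many shells

**Lemma B.5.** *Consider finitely many pairwise disjoint shells, with parameters $(x_a,r_a,R_a)$. Suppose that $v\le\epsilon_au$ and $\hat v\le\epsilon_a\hat u$ on the gate of shell $a$, where $\epsilon_a>0$. Start from finitely many particles, all outside every $\mathcal C(x_a,R_a/2)$, and let $M$ be their total progeny. Let $\mathcal E'$ be the event that every $x_a$ is occupied and no particle is trapped. Then*
$$\mathbb P(\mathcal E')\le\prod_a\epsilon_a,\qquad \mathbb E[M;\mathcal E']\le\mathbb E[M]\prod_a\epsilon_a.$$

*Proof.* We reveal the process in steps, keeping a list of pending particles. Initially these are the starting particles. At each step, remove one pending particle from the list.

- If it lies in a gate, reveal its excursion in that shell. The frozen particles become pending.
- Otherwise, reveal its children, which become pending.

This procedure ends almost surely. At every step, the subtrees of the pending particles are conditionally independent branching random walks.

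Say that shell $a$ is *decided* by its first excursion that fails or succeeds. Let $X$ start at 1. When shell $a$ is decided, multiply $X$ by $0$ after a failure and by $1/\epsilon_a$ after a success.

Consider an excursion from height $l$ in an undecided shell. The multiplier has mean
$$1-u-v+v/\epsilon_a\le1.$$
Its product with the size of the subtree being explored has mean
$$l+1-\hat u-\hat v+\hat v/\epsilon_a\le l+1.$$
The rest of $M$ is conditionally independent of this excursion. Hence both $X$ and $X\cdot\mathbb E[M\mid\text{revealed information}]$ are nonnegative supermartingales.

It remains to show that $X$ ends at $\prod_a\epsilon_a^{-1}$ on $\mathcal E'$. On this event no excursion fails. Fix $a$ and a line of descent ending at $(0,x_a)$. Take its first particle in $\mathcal C(x_a,r_a)$, and that particle's last ancestor outside $\mathcal C(x_a,R_a/2)$. This ancestor lies in the gate, and all particles strictly between the two lie in the shell. The shells are disjoint, so the ancestor is an unfrozen member of an excursion of shell $a$. That excursion succeeds. Thus every shell is decided by a success. ∎

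### B.4 Proof of Proposition B.1

Let $H=\min(L,w^2)$ and $R_0=\sqrt{DH}$.

**Choice of shells.** For each cluster $T$, pick $x_T\in T$ and consider the annulus
$$\{j:\ 2\operatorname{len}T<|j-x_T|\le\tfrac13\operatorname{gap}T\}.$$
These annuli are pairwise disjoint. Indeed, if $T$ and $T'$ are disjoint, then $|x_T-x_{T'}|$ is at least as large as both gaps. If $T'\subsetneq T$, then both $\operatorname{gap}T'$ and $|x_T-x_{T'}|$ are at most $\operatorname{len}T$.

Let $\omega^T$ agree with the field on the annulus of $T$ and be sampled afresh elsewhere. The fields $\omega^T$ are independent. Let $X_T$ be the least integer $r\ge r_0$ for which $\omega^T$ is $r$-regular at $x_T$. By Hoeffding's inequality and (A.3),
$$\mathbb P(X_T>r)\le\sum_{l\ge\sqrt r}Cl^{3D}e^{-cl^{D/2}}\qquad(r\ge r_0).$$
So the $X_T$ are independent, and $\mathbb EX_T^{2\alpha}\le C$.

Put $r_T=2X_T\operatorname{len}T$ and $R_T=\operatorname{gap}T/(3K)\le\sqrt H/2$. Keep the shell $(x_T,r_T,R_T)$ if $R_T\ge8Kr_T$. The kept shells are disjoint, for the same reasons as the annuli.

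An excursion in the shell of $T$ sees the field only on the annulus of $T$. Lemma B.4, applied to $\omega^T$, therefore gives the hypothesis of Lemma B.5 with $\epsilon_T=C(r_T/R_T)^\alpha$. For discarded shells set $\epsilon_T=1$. In either case $\epsilon_T\le CX_T^\alpha\min(1,\operatorname{len}T/\operatorname{gap}T)^\alpha$. By Lemma B.3(1),

$$\Big(\mathbb E\prod_T\epsilon_T^2\Big)^{1/2}\le C^sH^{-\alpha/2}W(S). \tag{B.6}$$

Now fix the field. Let $\bar\omega$ be its average over $\Omega$, and let $\rho=\operatorname{dist}(y,S)$. Put $\mathcal W=\bigcup_{x\in S}\mathcal C(x,\sqrt H/2)$. A particle that is the first in its line to enter $\mathcal W$ lies outside every kept $\mathcal C(x_T,R_T/2)$. We show that

$$L^{b+1}\mathbb P(\mathcal E)+\mathbb E[M;\mathcal E]\le C2^sH\,\bar\omega^{-1}e^{-c\rho^2/L}\prod_T\epsilon_T. \tag{B.7}$$

**The case $L\le2w^2$.** Reveal the process, freezing particles when they enter $\mathcal W$. Let $\mathcal B$ be the event that some particle enters $\mathcal W$. Applying Lemma B.5 to the frozen particles gives

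$$\mathbb P(\mathcal E)\le\mathbb P(\mathcal B)\prod_T\epsilon_T,\qquad \mathbb E[M;\mathcal E]\le\mathbb E[M;\mathcal B]\prod_T\epsilon_T. \tag{B.8}$$

The event $\mathcal B$ requires survival for $3L/4$ generations. If $\rho\ge\sqrt L$, it also requires a displacement of $\rho/2$. Lemmas A.1 and A.3 give
$$L^{b+1}\mathbb P(\mathcal B)+\mathbb E[M;\mathcal B]\le CLe^{-c\rho^2/L}.$$
Since $L\le2H$ and $\bar\omega\le1$, (B.7) follows.

**The case $L>2w^2$.** Here $H=w^2$ and $\rho^2/L\le D$. Color each particle at height $H$ red or blue by a fair coin. On $\mathcal E$, with conditional probability at least $2^{-s}$, the descendants of blue particles occupy all of $S$.

Reveal the process down to height $H$, the colors, and the red subtrees together with their traps. Reveal also the blue subtrees, frozen on entering $\mathcal W$. Let $\mathcal B$ now be the event that the process reaches height $H$ and no descendant of a red particle is trapped. Lemma B.5 gives (B.8) with an extra factor $2^s$.

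To estimate $\mathcal B$, apply Lemma A.2 above height $H$. Take $\mathcal U'$ to be the event of reaching height $H$, and $\mathcal U$ the event that a descendant of a red particle is trapped. Then $\mathcal B=\mathcal U'\setminus\mathcal U$.

We have $p_H\ge c/d$ everywhere. This follows from (A.4) for large $w$, and for bounded $w$ because $w^2$ steps can reach every location. Following one line of descent, as in Step 1 of Lemma B.4, gives
$$u_H\ge c\,\bar\omega\,\bar u_H\ge\bar u_J,\qquad J=\lceil CH\bar\omega^{-\beta}\rceil\ge H.$$
Hence $u_l\ge\bar u_{l-H+J}$, while $u_l+v_l=\bar u_{l-H}$. By Lemma A.1, $v_l\le CJ(l-H+1)^{-b-1}$. In particular $\mathbb P(\mathcal B)\le CJL^{-b-1}$.

For $l\ge H+J$, the same bounds give $(l+1)Pv_l/Pu_l\le CJ$. For $l\le H+J$ we have $\hat v_l\le l+1\le CJ$. So (A.8) gives $\mathbb E[M;\mathcal B]\le CJ$, and (B.7) follows.

**Averaging over the field.** We have $\mathbb P(\omega\le\varepsilon)\le C\varepsilon^{1/4}$. The average of nine copies of $\omega$ therefore has a finite moment of order $-2$. Since $d\ge9$, Jensen's inequality gives $\mathbb E\bar\omega^{-2}\le C$. Take the expectation of (B.7), and use Cauchy–Schwarz, (B.6) and $H^{1-\alpha/2}=V_L^{-1}$. ∎

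### B.5 Proof of Proposition B.2

For $\mathbf n\ne\mathbf 0$ and a root at $(l,y)$, put
$$f_l^{\mathbf n}(y)=\mathbb P(Z=\mathbf n)/\pi_l,\qquad \hat f_l^{\mathbf n}(y)=\mathbb E[M;Z=\mathbf n].$$
Expand (A.1) around the constant term $1-\bar u_l$ of $PF_l$. All terms are nonnegative. By (1) and Lemma A.1, for $l\ge1$,
$$\kappa''(1-\bar u_l)\,\pi_l\asymp l^{-2},\qquad \eta_l:=\kappa''(1-\bar u_l)\,\pi_l\theta_l\asymp l^{-1}.$$
Consequently $f_l^{\mathbf e_x}(y)=p_l(y-x)$, and $f_{l+1}^{\mathbf n}\ge Pf_l^{\mathbf n}$. For $l\ge1$ we also have

$$f_{l+1}^{\mathbf n+\mathbf n'}\ge Pf_l^{\mathbf n+\mathbf n'}+cl^{-2}\,Pf_l^{\mathbf n}\,Pf_l^{\mathbf n'},\qquad \hat f_{l+1}^{\mathbf n}\ge g'(\bar u_l)P\hat f_l^{\mathbf n}+\eta_lPf_l^{\mathbf n}. \tag{B.9}$$

Say that $\mathbf n$ has *mass $\nu$ at $(x,h)$* if $f_l^{\mathbf n}(y)\ge\nu/V_l$ whenever $l\ge h$ and $|y-x|\le10\sqrt l$. This property persists, with the same $\nu$, when $h$ increases.

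**Merging two patterns.** Fix $\delta\in(0,1]$, and let $h$ exceed a large constant $h_*$. Suppose $\mathbf n$ and $\mathbf n'$ have masses $\nu$ and $\nu'$ at $(x,h)$ and $(x',h)$, where $|x-x'|\le8\sqrt h$. We claim that $\mathbf n+\mathbf n'$ has mass $c\nu\nu'h^{-\alpha/2}$ at $(x,(1+\delta)h)$.

Let $l\ge(1+\delta)h$ and $|y-x|\le10\sqrt l$. Iterating (B.9) gives
$$f_l^{\mathbf n+\mathbf n'}(y)\ge c\sum_{h\le j\le(1+\delta/2)h}j^{-2}\sum_{|z-x|\le\sqrt h}p_{l-j-1}(y-z)\,\frac{\nu\nu'}{V_j^2}.$$
Here $l-j-1\ge\delta l/8$, so $p_{l-j-1}(y-z)\ge c/V_l$ by (A.4). There are at least $cV_h$ locations $z$. The right side is thus at least $c\nu\nu'/(hV_hV_l)$. The claim follows because $hV_h\le h^{\alpha/2}$.

**Merging all of $S$.** Let $S_0=S$, and let $S_a$ be a maximal $2^a$-separated subset of $S_{a-1}$. Assign each point of $S_{a-1}\setminus S_a$ to a point of $S_a$ within distance $2^a$. By packing, each point of $S_a$ receives at most $J_0$ points, where $J_0$ depends only on $D$.

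Choose $\delta$ with $(1+\delta)^{J_0}=2$, and put $h_a=4^{a-3}+2^ah_*$. Then
$$2^a\le8\sqrt{h_a},\qquad 2h_a\le h_{a+1}\le C4^a.$$

By (A.4), $\mathbf e_x$ has mass $c$ at $(x,h_0)$. Merging it with itself shows that $2\mathbf e_x$ has mass $c$ at $(x,h_1)$. At stage $a\ge1$, each point of $S_a$ absorbs, one at a time, the patterns of the points assigned to it. This stage fits between heights $h_a$ and $h_{a+1}$, and each merge contributes a factor of at least $c2^{-a\alpha}$.

There are $s-1$ such merges, and $\sum_aa\,|S_{a-1}\setminus S_a|=\sum_a(|S_a|-1)$. By Lemma B.3(2), the final mass is $\nu\ge c^sW(S)$. The last stage has $2^a\le2\sqrt L$, so it ends by height $L/4+4h_*\sqrt L\le L/2$. Thus $\mathbf n=2\cdot\mathbf 1_S$ has mass $\nu$ at $(x,L/2)$ for some $x\in S$.

Since $|y-x|\le2\sqrt L$ and $\pi_L\asymp L^{-b-1}$, the first bound follows. For the second, (B.9), Lemma A.1 and (A.4) give
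$$\hat f_L^{\mathbf n}(y)\ge c\sum_{L/2\le l\le3L/4}l^{-1}P^{L-l}f_l^{\mathbf n}(y)\ge c\nu/V_L .$$
∎

### B.6 Proofs of Theorem 3.2 and Corollary 3.3

Consider the equivariant eigenvalues in Lemma 3.1. By Lemma A.4 and $\sum_iZ_i\le M$, they are at most $C^s\prod_{i\in S}k_i^{-m/2}$ times $\mathbb E\Phi$ or $\mathbb E[M\Phi]$, respectively. For a lower bound, keep only the event $Z=2\cdot\mathbf 1_S$, on which $\prod_iI_{k_i}(Z_i)=\prod_{i\in S}\mu_{k_i}$. Propositions B.1 and B.2 then give part 2.

For part 1, average over $y$. At least $cV_L$ locations lie within $\sqrt L$ of $S$, and $\sum_ye^{-c\operatorname{dist}(y,S)^2/L}\le CV_L$.

For part 3, occupying $S$ requires both survival and a displacement of at least $\frac12\operatorname{diam}S$. Bound $I$ and $\tilde I$ by 1, and apply Lemmas A.1 and A.3. This proves the theorem.

In Corollary 3.3, the lower bound follows from $\mu_k\ge ck^{-(\zeta+2)}$. For the upper bound, Theorem 3.2 gives $d\lambda_{\mathbf k}/A_L\le C^se^{-\ell(\mathbf k)/2}$. We also have $d\lambda_{\mathbf k}/A_L\le C\vartheta^s$. This follows by using $I_{k_i}\le\vartheta\phi$ on $S$ and applying Proposition B.1 to a single pixel of $S$. A weighted geometric mean of the two bounds, with a small constant weight on the first, removes the factor $C^s$. ∎

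## C The infinite-depth limit

We prove Theorem 3.4. In this section the implied constants may depend on $d$, $\mathbf k$ and $\mathbf n$.

For $l\ge\max(L_0,Dw^2)$, Proposition B.1 applies to every support. So $f_l^{\mathbf n}$ and $\hat f_l^{\mathbf n}$ are bounded in $l$ for each $\mathbf n\ne\mathbf 0$. Let $s_l^{\mathbf n}$ and $\hat s_l^{\mathbf n}$ be their sums over $y$. Since $f^{\mathbf n}_{l+1}\ge Pf^{\mathbf n}_l$, the sequence $s_l^{\mathbf n}$ increases to a finite limit $s_\infty^{\mathbf n}$.

The Taylor coefficients of $\kappa''$ at $1-u$ are nonnegative. Comparing with $\kappa''(1-u/2)$ gives $\kappa^{(j+1)}(1-u)=O(u^{\beta-j})$ for each $j\ge1$. Hence $\kappa^{(j+1)}(1-\bar u_l)\pi_l^j=O(l^{-j-1})$. Also $\theta_l=O(l)$ and $\pi_l=O(l^{-2})$. Extracting the coefficient of $\xi^{\mathbf n}$ in (A.1) therefore gives
$$\hat s^{\mathbf n}_{l+1}=g'(\bar u_l)\,\hat s^{\mathbf n}_l+\eta_ls_l^{\mathbf n}+O(l^{-2}).$$

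Put $c_L=\sum_{1\le l<L}\eta_l\pi_L/\pi_{l+1}$. Its terms are of order $l^bL^{-b-1}$. Thus $c_L\asymp1$, and any fixed range of $l$ contributes $o(1)$. Solving the recursion gives $\hat s_L^{\mathbf n}=c_Ls_\infty^{\mathbf n}+o(1)$.

Now sum the formulas of Lemma 3.1 over $y$, and split them according to $Z=\mathbf n$. By Lemma A.4 and Proposition B.1, the terms with $\max_in_i>B$ contribute $O(A_LB^{-m/4})$, uniformly in large $L$. We may therefore pass to the limit term by term. Each term containing $\tilde I$ is $O(\pi_L)$ and vanishes in the limit.

It follows that $d\lambda_{\mathbf k}/\pi_L$ for the CGPK and $d\lambda_{\mathbf k}/c_L$ for the CNTK both converge to
$$\sum_{\mathbf n\neq\mathbf 0}s_\infty^{\mathbf n}\prod_iI_{k_i}(n_i).$$
By Theorem 3.2 this limit is positive for $\mathbf k=\mathbf e_0$. Taking ratios proves convergence, and Theorem 3.2 gives the stated bounds. ∎

## D Learning curves

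**Proof of Theorem 3.5(1).** Let $R=L+2=\mathcal K(\mathbf x,\mathbf x)$, and let $\mathcal H$ be the RKHS of $\mathcal K$. Draw $N+1$ samples and put $\mathbf a=(G+RI)^{-1}\mathbf y$.

The $j$-th leave-one-out residual is $a_j/[(G+RI)^{-1}]_{jj}$, and the denominator is at least $1/(2R)$. The sum of the squared residuals is therefore at most
$$4R^2\|\mathbf a\|^2\le4R\,\mathbf y^\top(G+RI)^{-1}\mathbf y=4\min_{h\in\mathcal H}\Big(\sum_j(y_j-h(\mathbf x_j))^2+R\|h\|_{\mathcal H}^2\Big).$$
By exchangeability,
$$\mathbb E\|\hat f-f\|_2^2\le4\inf_{h\in\mathcal H}\Big(\|f-h\|_2^2+\frac R{N+1}\|h\|_{\mathcal H}^2\Big).$$
Minimizing in each eigenspace gives the claim. ∎

**Proof of Theorem 3.5(2).** Let $B=\lfloor c\min(L,w)^{1/8}\rfloor$, and let $\mathcal G$ be the event that at least $B$ pixels are occupied. We first show that $\Delta:=\mathbb E[M;\mathcal G]\ge cL$.

Put $h=\lceil\sqrt L\rceil$. Let $X$ count the particles at height $h$ that have descendants at height 0. Mark each of them independently with probability $L^{-1/2}$, and let $\mathcal U$ be the event that some particle is marked.

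Since $b\ge1$, we have $u_h=L^{-1/2}\bar u_h\ge\bar u_{CL}$. Hence $1-g'(u_l)\ge c/L$ for $h\le l\le L$. Iterating (A.7) over $L/2\le l<L$ gives $\hat u_L\ge cL$. On the other hand, for any $\delta>0$,
$$\hat u_L\le\mathbb E[M;X\ge\delta\sqrt L]+\delta(L+1).$$
So $\mathbb E[M;X\ge\delta\sqrt L]\ge cL$ for a small constant $\delta$.

Given a genealogy with $X\ge\delta\sqrt L\geq B$, choose $B$ height-0 particles with distinct ancestors at height $h$. By (A.3), any two of them share a location with probability at most $C/V_h\le C\min(L,w)^{-1/4}$. If the constant in $B$ is small, all their locations are distinct with probability at least $\frac12$. Thus $\Delta\ge cL$.

Next, let $\mathcal K'$ be the average over root locations of $\mathbb E[M\prod_i\kappa(t_i)^{Z_i};\mathcal G]$. By (A.2), $\mathcal K-\mathcal K'$ has nonnegative power series coefficients, so it is positive semidefinite. On the diagonal, $\mathcal K'=\Delta$. For independent inputs,
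$$\mathbb E|\mathcal K'(\mathbf x,\mathbf z)|\le\Delta\,(\mathbb E|\kappa(t)|)^B\le\Delta e^{-cB}.$$

By Markov's inequality, with probability at least $1-2N^2e^{-cB}\ge0.95$, the off-diagonal Gram entries of $\mathcal K'$ have total absolute value at most $\Delta/2$. In that case $G\succeq cL\cdot I$. Also $\|\mathbf y\|^2\le20N$ with probability at least $0.95$.

On both events, every spectral estimator satisfies $\|\hat f\|_{\mathcal H}^2\le\mathbf y^\top G^{-1}\mathbf y\le CN/L$. Its projection onto the eigenspaces with $\lambda_{\mathbf k}<\eta$ then has $L^2$ norm at most $C\sqrt{\eta N/L}$. The triangle inequality completes the proof. ∎

**Proof of Corollary 3.6.** Since $L\ge Dw^2$, Corollary 3.3 applies to every $\mathbf k\ne\mathbf 0$ once $d$ is large. Also $\lambda_{\mathbf 0}\ge\theta_L\ge cL$.

If $\ell(\mathbf k)\le A\log d$, then $\lambda_{\mathbf k}\ge d^{-CA-1}$. Theorem 3.5(1) with $N=Ld^{\lceil CA\rceil+2}$, followed by Markov's inequality, proves that the condition is sufficient.

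Conversely, suppose $N\le d^{A'}$ samples give error at most $\varepsilon$ with probability at least $\frac12$. For large $d$, Theorem 3.5(2) applies to this $N$. Take $\eta=d^{-A'-1}$. The component of $f^{(d)}$ on eigenvalues below $\eta$ then has norm at most $\varepsilon+o(1)$. By Corollary 3.3, for a large enough $A$, every $\mathbf k$ with $\ell(\mathbf k)>A\log d$ has $\lambda_{\mathbf k}<\eta$. Since $\varepsilon$ is arbitrary, the condition is necessary. ∎
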